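# A SHORT PROOF OF THE ASYMPTOTIC VALIDITY OF THE BAYES-INSPIRED INDIFFERENCE ZONE PROCEDURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Bayes-inspired Indifference Zone (BIZ) procedure selects the best of several simulated alternatives by sequential elimination. Toscano-Palmerin and Frazier (2015) showed that, for known variances and possibly non-normal samples, its worst-case probability of correct selection equals the nominal level in the limit of a vanishing indifference zone. Their argument rests on two approximation lemmas, whose proofs are deferred, and on the continuous-time guarantee of Frazier (2014). We give a short proof that assumes none of these results. The bound and its tightness both come from one quantity, the selection threshold times the indicator that the best alternative survives, whose expectation never decreases. The passage to the limit is a direct comparison of the discrete and Brownian runs.

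## 1 INTRODUCTION

Simulation is often used to decide which of finitely many designs has the largest mean performance. In the indifference-zone (IZ) formulation of Bechhofer (1954), the user fixes a probability $P^*$ and a tolerance $\delta$. The best design must be found with probability at least $P^*$ whenever it leads all others by at least $\delta$.

Sequential procedures such as those of Paulson (1964) and Kim and Nelson (2001) save samples by discarding weak alternatives early. Their guarantees add up pairwise error probabilities, which is wasteful when alternatives are numerous. The BIZ procedure of Frazier (2014) avoids this loss, and its bound on the probability of correct selection (PCS) is tight in continuous time. For non-normal samples it is customary to study sequential procedures as $\delta\to0$, using a functional central limit theorem (Glynn and Whitt 1992; Kim and Nelson 2006; Dong and Zhu 2017).

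The closest work to ours is Toscano-Palmerin and Frazier (2015), whose Theorem 1 states that BIZ with known variances is valid and tight in this limit. Their proof interpolates the procedure in continuous time and applies an extended continuous mapping theorem to a family of selection maps. It then invokes Theorem 1 of Frazier (2014). The interpolation and continuity steps are their Lemmas 3 and 2, for whose proofs the reader is referred to a longer version. We know of no other proof of the theorem.

This paper proves the whole theorem, including the existence of the limit, from three short lemmas. Beyond textbook facts about Brownian motion and martingales, we use only the invariance principle and Skorokhod's representation theorem. There are two simplifications.

* Elimination and selection are treated as the same operation. A single inequality, applied at each decision, then gives the continuous-time bound and its equality case.
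* Shifting one Gaussian coordinate rules out both ties and tangencies at the decision boundaries. The discrete run can then be compared directly with the Brownian run, with no interpolated procedure in between.

Several ingredients are borrowed. Randomizing the labels, and comparing the resulting posterior with the BIZ weights, are ideas of Frazier (2014). Likelihood comparisons between relabeled configurations go back to Bechhofer, Kiefer, and Sobel (1968), and related bounds for binomial selection appear in Levin and Robbins (1981) and Leu and Levin (1999). The diffusion scaling is that of Toscano-Palmerin and Frazier (2015). Shifting a Gaussian coordinate is a familiar way to show that a maximum has no atoms.

Sections 2 and 3 describe the problem and the procedure. Section 4 contains the proof, Section 5 examines two assumptions, and Section 6 concludes.

## 2 INDIFFERENCE-ZONE RANKING AND SELECTION

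There are $k\ge2$ alternatives, and $P^*\in(1/k,1)$. A sample from alternative $x$ is $\delta a_x$ plus a noise term with mean zero and known variance $\lambda_x^2\in(0,\infty)$. The variances do not depend on $\delta$ or $a$. All samples are independent, and those from one alternative are identically distributed.

Toscano-Palmerin and Frazier (2015) apply Donsker's theorem to a fixed noise law for each alternative. We allow, more generally, noise laws that vary with $(\delta,a)$, provided the squared noise terms are uniformly integrable.

Label the alternatives so that $k$ is the best, and set
$$
PZ(1)=\{a\in\mathbb R^k:\ a_1\le\dots\le a_{k-1}<a_k-1\}.
$$
Its closure $\overline{PZ}(1)$ also allows $a_k-a_{k-1}=1$, and contains the slippage configuration $a^\circ=(0,\dots,0,1)$. We write $\mathrm{PCS}(\delta,a)$ for the probability that the procedure stops and selects $k$.

## 3 THE BAYES-INSPIRED IZ (BIZ) PROCEDURE

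We consider the known-variance procedure of Toscano-Palmerin and Frazier (2015), which has no initial sample ($n_0=0$) and a deterministic sampling schedule. Let $z$ be an alternative of largest variance, let $B_z$ be its batch size, and put $b=B_z/\lambda_z^2$. By stage $t$, a surviving alternative $x$ has received $n_{tx}=\lceil b\lambda_x^2t\rceil$ samples, with sum $Z_{tx}$. For $x\in A\subset\{1,\dots,k\}$, define the weights
$$
q'_{tx}(A)=\frac{\exp(\delta\beta_t(A)Z_{tx}/n_{tx})}{\sum_{y\in A}\exp(\delta\beta_t(A)Z_{ty}/n_{ty})},
\qquad
\beta_t(A)=\frac{\sum_{y\in A}n_{ty}}{\sum_{y\in A}\lambda_y^2},
$$
with $q'_{0x}(A)=1/|A|$. We imagine all samples drawn in advance, so the weights are defined for every $t$ and $A$.

**Algorithm.** Fix $c\in[0,\,1-(P^*)^{1/(k-1)}]$. Start with $A=\{1,\dots,k\}$, $P=P^*$ and $t=0$.

1. If $\max_{x\in A}q'_{tx}(A)\ge P$, stop and select the maximizer, which has the largest sample mean in $A$.
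2. While $\min_{x\in A}q'_{tx}(A)\le c$, take a minimizer $y$, replace $P$ by $P/(1-q'_{ty}(A))$, and remove $y$ from $A$.
3. Increase $t$ by one, sample the alternatives in $A$, and return to step 1.

Ties are broken uniformly at random. We record two consequences of the definition.

First, $P^*\le(1-c)^{k-1}$, and an elimination multiplies $P$ by at most $1/(1-c)$. Hence at all times
$$
P\le(1-c)^{|A|-1}. \tag{1}
$$
In particular, if $|A|=2$ and both weights are below $P$, then both exceed $c$.

Second, step 2 acts already at stage $0$ if $c\ge1/k$, and each such elimination preserves $P|A|$. Let $m$ be the largest integer with $m\le k$ and $c<1/m$. Since $(1-c)^{k-1}>1/k\ge2^{-(k-1)}$, we have $c<1/2$ and so $m\ge2$. Stage $0$ therefore ends with a uniformly random set $A_0$ of size $m$, independent of the samples, and with threshold
$$
P_0=kP^*/m>1/m>c. \tag{2}
$$
In the usual case $c<1/k$, this is just $A_0=\{1,\dots,k\}$ and $P_0=P^*$.

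## 4 ASYMPTOTIC VALIDITY WHEN THE VARIANCES ARE KNOWN

### 4.1 Proof Outline

When stage $t$ is placed at time $b\delta^2t$, the exponents in the weights converge to independent Brownian motions with drifts $a_x$. Lemma 1 shows that, in this limit, decision boundaries are reached one at a time and are crossed immediately. Lemma 2 shows that the Brownian procedure is correct with probability at least $P^*$, with equality at $a^\circ$. Lemma 3 shows that BIZ eventually makes the same decisions as the Brownian procedure.

### 4.2 Preliminaries for the Proof of the Main Theorem

Fix $a\in\overline{PZ}(1)$. Let $W$ be a standard $k$-dimensional Brownian motion independent of $A_0$, and put
$$
X(s)=as+W(s),\qquad Q_x(A,s)=\frac{e^{X_x(s)}}{\sum_{y\in A}e^{X_y(s)}}.
$$
For $2\le|A|\le m$, let $P(A)=P_0(1-c)^{|A|-m}$. By (1) applied to $P_0$, we have $P(A)\le1-c$. The *margins* of $A$ are the following functions of $s$, indexed by $x\in A$:

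* the selection margins $Q_x(A,s)-P(A)$;
* if $|A|\ge3$, the elimination margins $c-Q_x(A,s)$.

**Lemma 1.** *Almost surely, the following holds for every $A$ and every $T>0$. If all margins of $A$ are negative on an interval just before $T$, and a margin $f$ vanishes at $T$, then the other margins are negative at $T$, and $f$ takes a positive value in $(T,T+\eta)$ for every $\eta>0$.*

*Proof.* Fix $A$, rationals $0<u<v$, and distinct margins $f,g$ of $A$. There are countably many such choices, so it suffices to show that each of the following events has probability zero:

(i) $\max_{[u,v]}f=0$;

(ii) for some $T>u$, both $f$ and $g$ are negative on $[u,T)$ and vanish at $T$.

The weight $Q_x$ is strictly increasing in $X_x$ and strictly decreasing in every other coordinate in $A$. So there is a coordinate $w\in A$ that moves $f$ and $g$ strictly in opposite directions. If they are of the same type, take the alternative indexing $f$. If not, then $|A|\ge3$, and we take an alternative indexing neither.

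Condition on the other coordinates of $X$ and on the increments of $X_w$ after time $u$. On $[u,\infty)$ the margins then depend only on $r=X_w(u)$, which is still Gaussian. It is enough to show that each event occurs for at most one value of $r$.

For (i), the maximum is strictly monotone in $r$. For (ii), say that $f$ increases and $g$ decreases with $r$, and suppose that (ii) holds for $r<r'$, with times $T$ and $T'$. Under $r'$ the margin $f$ is positive at $T$, so $T'<T$. Under $r$ the margin $g$ is positive at $T'$, so $T<T'$. This is a contradiction. ∎

We now define the **Brownian procedure**. It starts from $A_0$ at time $\tau_0=0$, when all margins are negative by (2). Round $j$ has set $A_j$ and threshold $P_j=P(A_j)$. It ends at the first time $\tau_{j+1}>\tau_j$ at which a margin of $A_j$ vanishes. By Lemma 1, only one does.

* If it is the elimination margin of $y$, set $A_{j+1}=A_j\setminus\{y\}$. The remaining weights lie in $(c,P_j)$, and both they and the threshold are divided by $1-c$. So the next round also starts with negative margins.
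* If it is the selection margin of $x$, select $\hat x=x$. For bookkeeping, set $A_l=\{\hat x\}$, $P_l=1$ and $\tau_l=\tau_{j+1}$ for all $l>j$.

Every round ends almost surely. If $c>0$, all weights exceed $c$ during the round, including when $|A_j|=2$, because $P_j\le1-c$. Thus $|X_x-X_y|<\log(1/c)$ for $x,y\in A_j$, which a Brownian motion with drift cannot satisfy forever. If $c=0$, nothing is eliminated, and $Q_k\to1>P^*$ because $X(s)/s\to a$.

A set of size two has only selection margins, so $A_{m-1}=\{\hat x\}$ and $P_{m-1}=1$. Write $\pi(a)=\mathbb P(\hat x=k)$.

Both kinds of decision have the same form. The set $A_{j+1}$ consists of the members of $A_j$ with the largest values of $X_x(\tau_{j+1})$, and
$$
P_{j+1}\sum_{x\in A_{j+1}}e^{X_x(\tau_{j+1})}=P_j\sum_{x\in A_j}e^{X_x(\tau_{j+1})}. \tag{3}
$$
Indeed, an elimination multiplies the sum by $1-c$ and a selection multiplies it by $P_j$, while the threshold is divided by the same factor. After the selection, (3) is trivial.

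**Lemma 2.** *For every $a\in\overline{PZ}(1)$ we have $\pi(a)\ge P^*$. Moreover, $\pi(a^\circ)=P^*$.*

*Proof.* Let $\theta$ be uniform on the set $\Theta$ of rearrangements of $a$, independent of $(W,A_0)$. Run the procedure on $X(s)=\theta s+W(s)$, and let $K$ be the position of $a_k$ in $\theta$. Relabeling commutes with the procedure and preserves the law of $(W,A_0)$, so $\pi(a)=\mathbb P(\hat x=K)$.

Let $\mathcal F_s$ be generated by $A_0$ and all $k$ coordinates of $X$ up to time $s$, including the eliminated ones. The likelihood of drift $v$ is $\exp(v\cdot X(s)-|v|^2s/2)$, and $|v|$ is constant on $\Theta$. By Bayes' rule,
$$
p_x(s):=\mathbb P(K=x\mid\mathcal F_s)=\frac{\sum_{v\in\Theta:\,v_x=a_k}e^{v\cdot X(s)}}{\sum_{v\in\Theta}e^{v\cdot X(s)}}.
$$
This is a bounded continuous martingale, so $p_x(\tau)=\mathbb P(K=x\mid\mathcal F_\tau)$ at every finite stopping time $\tau$.

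Suppose that $x\ne y$ and $X_x\ge X_y$ at some time. Exchanging coordinates $x$ and $y$ maps $\{v\in\Theta:v_y=a_k\}$ bijectively onto $\{v\in\Theta:v_x=a_k\}$. It multiplies $e^{v\cdot X}$ by
$$
e^{(a_k-v_x)(X_x-X_y)}\ge e^{X_x-X_y},
$$
because $a_k-v_x\ge1$. Therefore
$$
X_x\ge X_y\quad\Longrightarrow\quad p_xe^{-X_x}\ge p_ye^{-X_y}. \tag{4}
$$

The ratio $\sum_{x\in A}p_x\big/\sum_{x\in A}e^{X_x}$ is a weighted average of the numbers $p_xe^{-X_x}$. By (4), passing from $A_j$ to $A_{j+1}$ at time $\tau_{j+1}$ discards only the smallest of these numbers, so the average cannot decrease. Multiplying by (3) gives
$$
P_{j+1}\sum_{x\in A_{j+1}}p_x(\tau_{j+1})\ \ge\ P_j\sum_{x\in A_j}p_x(\tau_{j+1}).
$$
Both sets and both thresholds are $\mathcal F_{\tau_{j+1}}$-measurable. Taking expectations shows that $\mathbb E[P_j\mathbf 1\{K\in A_j\}]$ is nondecreasing in $j$. Hence, by (2),
$$
P^*=\mathbb E\big[P_0\mathbf 1\{K\in A_0\}\big]\le\mathbb E\big[P_{m-1}\mathbf 1\{K\in A_{m-1}\}\big]=\pi(a).
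$$
If $a=a^\circ$, then $a_k-v_x=1$ above, and every inequality is an equality. ∎

For the last lemma we use the invariance principle in the following form. For each $i$, let $(S^i_n)_{n\ge0}$ be a random walk with i.i.d. steps of mean zero and variance $\lambda^2$. Suppose that the squared steps are uniformly integrable over $i$, and let $\delta_i\to0$. Then $u\mapsto\delta_iS^i_{\lfloor u/\delta_i^2\rfloor}$ converges weakly in $D[0,\infty)$ to $\lambda V$, where $V$ is a standard Brownian motion. This is Donsker's theorem for a fixed step law, and Lindeberg's condition gives the general case (Prokhorov 1956; Billingsley 1999, Section 18).

By Skorokhod's representation theorem (Billingsley 1999, Theorem 6.7), the walks can be placed on one probability space so that the convergence is almost sure. It is then locally uniform, because $V$ is continuous.

**Lemma 3.** *If $\delta_i\to0$ and $a^i\to a$ in $\overline{PZ}(1)$, then $\mathrm{PCS}(\delta_i,a^i)\to\pi(a)$.*

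*Proof.* Couple the $k$ noise walks as above, with independent limits $\lambda_xV_x$, and use the same independent $A_0$ for all $i$. Let $t=\lfloor s/(b\delta_i^2)\rfloor$. Then $\delta_i^2n_{tx}\to\lambda_x^2s$ uniformly in $s$. So, almost surely and locally uniformly,
$$
\frac{\delta_iZ_{tx}}{\lambda_x^2}\ \longrightarrow\ a_xs+\frac{V_x(\lambda_x^2s)}{\lambda_x}=:X_x(s).
$$
The processes $V_x(\lambda_x^2s)/\lambda_x$ are independent standard Brownian motions, so $X$ has the law used above.

The exponent in $q'_{tx}(A)$ is the left side multiplied by $\lambda_x^2\beta_t(A)/n_{tx}$, a factor we take to be $1$ at $t=0$. Since $\beta_t(A)$ and $n_{tx}/\lambda_x^2$ both equal $bt+O(1)$, this factor is bounded and tends to $1$ as $t\to\infty$. It does not change the limit: it tends to $1$ uniformly for $s$ bounded away from $0$, and $X_x(s)$ is small for $s$ near $0$. Thus, for every $A$,
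$$
Q^i_x(A,s):=q'_{tx}(A)\ \longrightarrow\ Q_x(A,s)\quad\text{locally uniformly in }s. \tag{5}
$$

Fix an outcome for which (5) and Lemma 1 hold and the Brownian procedure stops. We show by induction over its rounds that, for large $i$, BIZ reaches the set $A_j$ at a time $\tau^i_j\to\tau_j$, with a threshold $P^i_j\to P_j$. This is clear for $j=0$.

Assume it for round $j$, and let $f$ be the margin that ends this round. By continuity and Lemma 1, for every small $\eta>0$ the margins of $A_j$ have three properties, where intervals are intersected with $[0,\infty)$:

* all are negative on $[\tau_j-\eta,\ \tau_{j+1}-\eta]$;
* all except $f$ are negative on $[\tau_j-\eta,\ \tau_{j+1}+\eta]$;
* $f$ is positive at some point of $(\tau_{j+1},\ \tau_{j+1}+\eta)$.

Form the discrete margins by replacing $Q$ and $P_j$ with $Q^i$ and $P^i_j$. By (5), they have the same three properties for large $i$, and $\tau^i_j$ lies in the first interval.

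BIZ makes no decision while all discrete margins are negative; for $|A_j|=2$ this uses (1). So its next decision is the one belonging to $f$, and it occurs at a time $\tau^i_{j+1}$ within $\eta$ of $\tau_{j+1}$. As $\eta$ is arbitrary, $\tau^i_{j+1}\to\tau_{j+1}$. If the decision eliminates $y$, then (5) gives
$$
P^i_{j+1}=\frac{P^i_j}{1-Q^i_y(A_j,\tau^i_{j+1})}\ \longrightarrow\ \frac{P_j}{1-c}=P_{j+1},
$$
which continues the induction. If it is a selection, BIZ stops and selects $\hat x$.

Thus, almost surely, BIZ selects $\hat x$ for all large $i$. Bounded convergence completes the proof. ∎

### 4.3 The Main Result

**Theorem 1.** *Under the assumptions of Section 2, for every $a\in\overline{PZ}(1)$ the limit of $\mathrm{PCS}(\delta,a)$ as $\delta\to0$ exists, and*
$$
\lim_{\delta\to0}\mathrm{PCS}(\delta,a)\ge P^*.
$$
*Furthermore,*
$$
\inf_{a\in PZ(1)}\ \lim_{\delta\to0}\mathrm{PCS}(\delta,a)=P^*.
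$$

*Proof.* Lemma 3 with $a^i=a$ shows that the limit exists and equals $\pi(a)$. By Lemma 2 it is at least $P^*$.

For the infimum, take $a^i=(1+1/i)a^\circ\in PZ(1)$. Choose $\delta_i<1/i$ such that $|\mathrm{PCS}(\delta_i,a^i)-\pi(a^i)|<1/i$. Lemma 3 gives $\mathrm{PCS}(\delta_i,a^i)\to\pi(a^\circ)$. Hence $\pi(a^i)\to\pi(a^\circ)$, which equals $P^*$ by Lemma 2. ∎

## 5 TWO REMARKS ON THE ASSUMPTIONS

**An initial sample.** The proof uses the schedule only through $n_{tx}=b\lambda_x^2t+O(1)$. If $c<1/k$, Theorem 1 therefore also holds with any fixed initial sample size $n_0>0$, because (5) shows that no decision is made at stage $0$ for large $i$.

If $c\ge1/k$, the prescribed choice $n_0=0$ and the random tie-breaking matter. With $n_0=1$ and $\delta$ small, the alternative with the smallest first sample is eliminated at once. Skewed noise can make this the best alternative with probability close to one.

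**Noise laws that vary with $\delta$.** Fixing only the variances of such laws would not suffice. Take $k=2$, and let the noise equal $\pm\lambda_x/\delta^2$ with probability $\delta^4/2$ each, and zero otherwise. With probability tending to one, the first $O(\delta^{-2})$ samples are noiseless and BIZ selects correctly. The limiting PCS is then $1$ for every $a$, so tightness fails.

## 6 CONCLUSION

We have given a self-contained proof that BIZ with known variances is asymptotically valid and tight. Once the labels are randomized, no decision of the Brownian procedure lowers the expectation of $P\,\mathbf 1\{K\in A\}$, which starts at $P^*$ and ends at the probability of correct selection. The discrete procedure inherits this probability because, for small $\delta$, it makes the same decisions. The unknown-variance case, conjectured by Toscano-Palmerin and Frazier (2015), is not treated here.
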